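# Exact resummation of the Tracy–Widom asymptotics for polynuclear growth from finite droplets and flat substrates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the polynuclear growth model started from an arbitrary compactly supported height profile, or from a flat substrate. We prove that the joint distribution of the heights at finitely many points, at fixed distances from a ray, has a complete expansion in powers of $t^{-1/3}$. Each term is a differential operator with polynomial coefficients applied to the GUE, respectively GOE, Tracy–Widom distribution. At equal times the series is Borel summable, and its sum is the exact finite-time distribution, for all height levels not below the initial maximum. This holds once every observation point is inside the forward light cone of every point of the initial droplet or, in the flat case, once the backward light cones of the observation points overlap. For heights observed with fixed time lags we obtain the expansion, but not the resummation.

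## 1. Introduction

A growing interface forgets most of its past. In one dimension its height fluctuates on the scale $t^{1/3}$, with a limit law that retains only the gross geometry of the initial state. For the polynuclear growth (PNG) model, Prähofer and Spohn [1], building on [2, 3], identified these laws as the Tracy–Widom (TW) distributions [4]. Growth from a single seed gives the GUE distribution $F_2$, and growth from a flat substrate gives the GOE distribution $F_1$.

Their theorem has since been extended in two directions. One is generality. Scaling limits are known for joint distributions [5, 6], for general initial profiles [7], and in space-time [8]. The other is precision. The first finite-time correction was studied in [9, 10, 11], and Bornemann [12, 13] obtained expansions to all orders. He conjectured that every term is a combination of derivatives of $F_\beta$ with polynomial coefficients. Related expansions for unitary ensembles are treated in [14, 15], and in [15] this form still enters as an ansatz. The PNG expansions just quoted concern one observation point and special initial conditions, and they are only asymptotic.

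In this note we replace the limit theorem by an identity at finite time. We also replace the seed by an arbitrary finite droplet, and the single observation point by any finite set of points. The identity reads

$$
\text{joint height distribution at time } t\;=\;\text{Borel sum of }\sum_{j\ge0}T^{-j/3}D_jF_\beta(s).
$$

Here $T$ is proportional to $t$, $s$ is the usual scaled height, and the $D_j$ are computable differential operators with polynomial coefficients. Apart from height levels below the initial maximum, where the probability vanishes, the only restriction is the light cone condition stated in the abstract. The term $j=0$ is the result of [1].

Sections 2 and 3 state the theorems and derive contour integral representations from the determinantal formula of Matetski, Quastel and Remenik [7]. The proofs are completed in Sections 4–6. In Section 7 we extend the expansion, without resummation, to heights at different times.

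## 2. The PNG droplet

Nucleation events form a Poisson process of density 2 in space-time, and islands spread with speed 1. Multiplying lengths and times by $\sqrt2$ gives the units of [1]. Let $L(y,t';x,t)$ be the largest number of events on a path of speed at most 1 from $(y,t')$ to $(x,t)$. For an upper semicontinuous initial profile $h_0:\mathbb R\to\mathbb Z\cup\{-\infty\}$ the height is

$$
h(x,t)=\max_{|y-x|\le t}\big(h_0(y)+L(y,0;x,t)\big).
$$

We call such a profile *finite* if its support $\{h_0>-\infty\}$ is nonempty and compact.

Fix a finite profile $h_0$, a direction $c\in(-1,1)$, points $x_1<\dots<x_m$ and integers $r_1,\dots,r_m$. For $n\in\mathbb Z$ we study

$$
P(n,t)=\mathrm{Prob}\{h(ct+x_i,t)\le n+r_i,\ i=1,\dots,m\}.\tag{1}
$$

In the droplet geometry we set $\beta=2$, $T=t\sqrt{1-c^2}$ and $\nu=n$. The scaled height is always

$$
s=(\nu-2T)/T^{1/3}.
$$

**Theorem 1.** *There are differential operators*

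$$
D_0=1,\qquad D_j=\sum_{k=1}^{j}d_{jk}(s)\,\partial_s^k\quad(j\ge1),\tag{2}
$$

*with polynomial coefficients that do not depend on $n$ or $t$, such that the following holds.*

*(a) For $s$ in a bounded set there is a $C$ such that, for all sufficiently large $T$ and simultaneously for all $N\ge0$,*

$$
\Big|P(n,t)-\sum_{j<N}T^{-j/3}D_jF_\beta(s)\Big|\le C^{N+1}\,\Gamma(1+N/3)\,T^{-N/3}.\tag{3}
$$

*(b) For every real $s$ the series*

$$
B(s,\sigma)=\sum_{j\ge0}\frac{D_jF_\beta(s)}{\Gamma(1+j/3)}\,\sigma^{j/3}\tag{4}
$$

*converges for small $\sigma>0$ and continues analytically to all $\sigma>0$. Suppose that*

$$
|ct+x_i-y|<t\quad\text{for all } i \text{ and all } y \text{ in the support of } h_0,\tag{5}
$$

*and that $n+r_i\ge\max h_0$ for all $i$. Then*

$$
P(n,t)=T\int_0^\infty e^{-T\sigma}B(s,\sigma)\,d\sigma,\tag{6}
$$

*and the integral converges absolutely.*

Under (5) we have $P(n,t)=0$ if some $n+r_i<\max h_0$. Taking $N=\lfloor T/(eC)^3\rfloor$ in (3) gives an error exponentially small in $t$. The operators $D_1,D_2$ are given in (22).

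The rest of this section expresses $P(n,t)$ through contour integrals.

### The symbol of a profile

On $\ell^2(\mathbb Z)$ let $(S\phi)(\ell)=\phi(\ell+1)$, $\Delta=S+S^{-1}-2$ and $\nabla=(S-S^{-1})/2$. We also write $\Delta(z)=z+z^{-1}-2$. Let $X$ be the random walk with generator $\Delta$, whose time parameter is the position along the substrate.

For a profile $f$, let $U_f(y,y')$ be the transition matrix of $X$ over $[y,y']$, restricted to paths that stay strictly above $f$. Put

$$
W_f(y,y')=1-e^{y\Delta}U_f(y,y')e^{-y'\Delta}.
$$

If $f$ is finite, this operator is the same for all intervals containing the support, and we denote it by $W_f$.

Let $y_-,y_+$ be the extreme points of the support. Start the walk at $X(y_-)=0$, let $M=\max_{[y_-,y_+]}(f-X)$, and define the *symbol*

$$
A_f(z,w)=e^{y_-\Delta(z)-y_+\Delta(w)}\,\mathbb E\big[z^{M}w^{M+X(y_+)}\big].\tag{7}
$$

A related encoding of initial data is used for the KPZ fixed point in [16].

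**Lemma 1.** *For a finite profile $f$, the symbol is holomorphic for $z,w\ne0$ and satisfies $A_f(z,1/z)=1$. For $|zw|>1$,*

$$
\sum_{\ell,\ell'}z^\ell\, W_f(\ell,\ell')\,w^{\ell'}=\frac{A_f(z,w)}{1-1/(zw)}.\tag{8}
$$

*For $|z|,|w|\ge\rho$, with $0<\rho\le1$,*

$$
|A_f(z,w)|\le|zw|^{\max f}\,e^{C(1+|z|+|w|)},\tag{9}
$$

$$
|A_f(z,w)|\le C_f\,(2+|z|)^{C_f}(2+|w|)^{C_f}\max_{y,y'\in[y_-,y_+]}e^{y\,\mathrm{Re}\,z-y'\,\mathrm{Re}\,w}.\tag{10}
$$

*Here $C$ depends only on $\rho$ and a bound for $|y_\pm|$, and $C_f$ depends on $\rho$ and $f$.*

*Proof.* Let $N_\pm$ be the numbers of upward and downward jumps of $X$. They are independent Poisson variables of mean $y_+-y_-$, and

$$
-N_+\le M-\max f\le N_-,\qquad -N_-\le M+X(y_+)-\max f\le N_+.
$$

The modulus of the expectation in (7) is therefore at most

$$
|zw|^{\max f}\;\mathbb E\big[(\max(1,|z|)/\rho)^{N_-}\big]\;\mathbb E\big[(\max(1,|w|)/\rho)^{N_+}\big].
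$$

This gives (9) and holomorphy. The identity $\mathbb E\,z^{-X(y_+)}=e^{(y_+-y_-)\Delta(z)}$ gives $A_f(z,1/z)=1$. The path $\ell+X$ fails to stay above $f$ exactly when $\ell\le M$, and summing the geometric series over these $\ell$ gives (8).

For (10), let $\chi$ project onto $\ell>\max f$ and write $U=U_f$. No killing occurs at these heights, so the backward and forward equations give

$$
e^{y_-\Delta}\chi\, U(y_-,y_+)=e^{y_+\Delta}\chi-\int_{y_-}^{y_+}e^{y\Delta}[\Delta,\chi]\,U(y,y_+)\,dy,
$$

$$
U(y,y_+)\,\chi e^{-y_+\Delta}=\chi e^{-y\Delta}+\int_y^{y_+}U(y,y')[\Delta,\chi]\,e^{-y'\Delta}\,dy'.
$$

The commutator has finitely many nonzero entries. Since $f(y_\pm)$ are finite, $(1-\chi)U(y_-,y_+)$ has finitely many nonzero rows and $U(y,y_+)(1-\chi)$ has finitely many nonzero columns. Applying the first identity and then the second, we obtain

$$
W_f=e^{y_+\Delta}(1-\chi)e^{-y_+\Delta}+\int e^{y\Delta}\,\Xi(dy,dy')\,e^{-y'\Delta}.
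$$

Here $\Xi$ is a finite measure on $[y_-,y_+]^2$ whose values are matrices supported in a fixed finite square. Taking generating functions yields (10). ∎

### The joint distribution

We use the following case of the main formula of [7]. Let $\xi_1<\dots<\xi_m$ with $\xi_m-\xi_1<2t$, and let $n_i\ge\sup h_0$ be integers. Let $\chi_i$ project onto $\ell>n_i$, and put $\chi=\bigoplus_i\chi_i$. Then

$$
\mathrm{Prob}\{h(\xi_i,t)\le n_i,\ i=1,\dots,m\}=\det(1-\chi K\chi),\tag{11}
$$

where the Fredholm determinant is taken on $\{1,\dots,m\}\times\mathbb Z$ and

$$
K_{ij}=-E_{ij}+e^{-\xi_i\Delta}e^{-2t\nabla}\,W_{h_0}(\xi_i-t,\xi_j+t)\,e^{2t\nabla}e^{\xi_j\Delta},\qquad E_{ij}=1_{i<j}\,e^{(\xi_j-\xi_i)\Delta}.
$$

Take $\xi_i=ct+x_i$ and $n_i=n+r_i$. Under (5) the middle factor is $W_{h_0}$ for all $i,j$. Thus

$$
K_{ij}=-E_{ij}+e^{-\xi_i\Delta}K_0\,e^{\xi_j\Delta},\qquad K_0(\ell,\ell')=\int z^{-\ell}w^{-\ell'}\lambda(dz,dw).\tag{12}
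$$

Since $e^{-2t\nabla}(\ell,\ell')=e^{2t\nabla}(\ell',\ell)$ is the Bessel function $J_{\ell-\ell'}(2t)$, formula (8) gives

$$
\lambda(dz,dw)=e^{t(z-1/z)+t(w-1/w)}\frac{A_{h_0}(z,w)}{1-1/(zw)}\,\frac{dz}{2\pi iz}\frac{dw}{2\pi iw},\qquad |z|=|w|=2.
$$

We remove $E$ as in the passage to path integral kernels [5, 17]. After conjugation by the weight $(1+\ell^2)^i$, the operator $\chi E\chi$ has summable entries. It is nilpotent, so $\det(1+\chi E\chi)=1$. The remaining part of $\chi K\chi$ is the $\lambda$-integral of the rank one operators $\phi_z\otimes\phi'_w$, with exponentially decaying vectors

$$
\phi_z(i,\ell)=1_{\ell>n_i}e^{-\xi_i\Delta(z)}z^{-\ell},\qquad \phi'_w(i,\ell)=1_{\ell>n_i}e^{\xi_i\Delta(w)}w^{-\ell}.
$$

Factoring out $1+\chi E\chi$ and expanding, we get

$$
P(n,t)=\sum_{k\ge0}\frac{(-1)^k}{k!}\int\det\big[\phi'_{w_i}\cdot(1+\chi E\chi)^{-1}\phi_{z_j}\big]_{i,j\le k}\prod_{i=1}^k\lambda(dz_i,dw_i).\tag{13}
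$$

The inverse is a finite Neumann series. Summing it shows that the matrix element equals $\sum_{\ell,\ell'} w^{-\ell}G(\ell,\ell')z^{-\ell'}$, where

$$
G=1-\prod_{i=1}^m e^{\xi_i\Delta}(1-\chi_i)e^{-\xi_i\Delta}
$$

and the factors are ordered from left to right. The reflection $\ell\mapsto-\ell$ turns $G$ into $W_f$, for the profile $f$ equal to $-n_i-1$ at $\xi_i$ and $-\infty$ elsewhere.

Let $g$ be the finite profile with $g(x_i)=-r_i$ and $g=-\infty$ elsewhere. By (7) and (8),

$$
\phi'_w\cdot(1+\chi E\chi)^{-1}\phi_z=(zw)^{-n-1}e^{ct(\Delta(w)-\Delta(z))}\frac{A_g(w,z)}{1-1/(zw)}.\tag{14}
$$

Now put $\kappa=\sqrt{(1+c)/(1-c)}$, $z=\kappa e^\zeta$ and $w=\kappa^{-1}e^\omega$. Define $\Theta(\zeta)=2T\sinh\zeta-\nu\zeta$ and

$$
a(\zeta,\omega)=\frac{A_{h_0}(\kappa e^\zeta,\kappa^{-1}e^\omega)}{2\sinh\frac{\zeta+\omega}2},\qquad 
b(\omega,\zeta)=\frac{A_g(\kappa^{-1}e^\omega,\kappa e^\zeta)}{2\sinh\frac{\zeta+\omega}2}.
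$$

Symmetrizing (13) over the $w_i$ gives $P(n,t)=Q(T,\nu)$, where

$$
Q(T,\nu)=\sum_{k\ge0}\frac{(-1)^k}{k!^2}\int\det[a(\zeta_i,\omega_j)]\,\det[b(\omega_i,\zeta_j)]\prod_{i=1}^k e^{\Theta(\zeta_i)+\Theta(\omega_i)}\frac{d\zeta_i}{2\pi i}\frac{d\omega_i}{2\pi i}.\tag{15}
$$

The circles may be moved as long as $|zw|>1$, so we can let all variables run from $1-i\pi$ to $1+i\pi$. We add two horizontal half-lines to obtain a contour $\mathcal C$ from $\infty-i\pi$ to $\infty+i\pi$. For integer $n$ the integrand is $2\pi i$-periodic in each variable, so the half-lines cancel, provided the integrals converge.

To check convergence, let $y_\pm$ refer to $h_0$ and put

$$
T_0=\max\{\kappa(x_m-y_-),\ \kappa^{-1}(y_+-x_1)\}\ge0.
$$

Condition (5) is exactly $T>T_0$. By (10) and Hadamard's inequality, the $k$-th integrand is at most $C^kk^k$ times a product of one-variable factors. At a point with real part $x$, each factor is at most $\exp\{Cx-(\mathrm{Re}\,T-T_0)e^x\}$. Thus (15), integrated along $\mathcal C$, defines a holomorphic function for $\mathrm{Re}\,T>T_0$ and $\nu\in\mathbb C$.

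## 3. Flat substrate

Now let $h_0\equiv0$. By translation invariance we take $c=0$ in (1). We set $\beta=1$, $T=2t$ and $\nu=2n+1$.

**Theorem 2.** *With these conventions Theorem 1 holds for the flat substrate, with (5) replaced by $x_m-x_1<2t$.*

The representation is again obtained from (11). The second term of $K_{ij}$ equals

$$
e^{2t(1-S)}\Big[e^{(x_j-x_i+2t)\Delta}-U_0(x_i-t,x_j+t)\Big]e^{2t(1-S^{-1})}.
$$

The outer factors are triangular and $n+r_i\ge0$. Hence only entries of the bracket with $\ell,\ell'>0$ contribute to (11). By the reflection principle these entries are $e^{(x_j-x_i+2t)\Delta}(\ell,-\ell')$.

Reflection commutes with $\Delta$ and reverses the sign of $\nabla$. So we may use (12) with $K_0(\ell,\ell')=J_{\ell+\ell'}(4t)$. This corresponds to the measure $\lambda=e^{2t(z-1/z)}dz/(2\pi iz)$ on the diagonal $w=z$. With $\kappa=1$, formulas (13) and (14) give $P(n,t)=Q(T,\nu)$, where now

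$$
Q(T,\nu)=\sum_{k\ge0}\frac{(-1)^k}{k!}\int_{\mathcal C^k}\det[b(\zeta_i,\zeta_j)]\prod_{i=1}^ke^{\Theta(\zeta_i)}\frac{d\zeta_i}{2\pi i}.\tag{16}
$$

Each variable occurs in one row and one column. The preceding argument therefore justifies the contour $\mathcal C$ and shows that $Q$ is holomorphic for $\mathrm{Re}\,T>T_0:=x_m-x_1$ and $\nu\in\mathbb C$.

From here on we treat the two geometries together.

## 4. Large times

We need the expansion of $Q$ for complex $T$, in a sector of opening larger than $\pi$. We make the phase exactly cubic, as in the classical method of [18], but the change of variables must be controlled globally.

**Lemma 2.** *The equation $\sinh\psi-\psi=\xi^3/6$ has an odd holomorphic solution $\psi(\xi)=\xi-\xi^3/60+\cdots$ near $0$. It extends to $\mathrm{Re}\,\xi>0$, where $\mathrm{Re}\,\psi>0$, $|\mathrm{Im}\,\psi|<2\pi$, and $\mathrm{Im}\,\psi$ has the sign of $\mathrm{Im}\,\xi$. In each sector $|\arg\xi|\le\vartheta<\pi/2$ we have $e^\psi\sim\xi^3/3$ at infinity, and*

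$$
|\psi|\le C|\xi|,\qquad|\psi'|\le C,\qquad|e^\psi|\le C(1+|\xi|^3),\qquad \mathrm{Re}\,\psi\ge C^{-1}\min(1,|\xi|).
$$

*Proof.* Let $\gamma(\zeta)=\sinh\zeta-\zeta$. The local solution is the inverse of $(6\gamma)^{1/3}=\zeta+\zeta^3/60+\cdots$.

On the half-strip $V=\{\mathrm{Re}\,\zeta>0,\ 0<\mathrm{Im}\,\zeta<2\pi\}$ the derivative $\gamma'$ does not vanish, and $|\gamma|\to\infty$ at infinity. The boundary of $V$ is mapped into the closed fourth quadrant. Let $\Omega$ be the complement of that quadrant. Then $\gamma:V\cap\gamma^{-1}(\Omega)\to\Omega$ is proper and locally biholomorphic, hence a covering of a simply connected domain.

The map $\xi\mapsto\xi^3/6$ takes the open first quadrant onto $\Omega$. The local solution preserves both axes, so it maps a small quarter-disc into $V$. It therefore extends to the whole first quadrant, with values in $V$. Along $(0,\infty)$ it continues as the real solution, since $\gamma'>0$ there. Complex conjugation covers the fourth quadrant.

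Since $\mathrm{Im}\,\psi$ is bounded, the equation forces $\mathrm{Re}\,\psi\to\infty$ as $\xi\to\infty$. Hence $e^\psi\sim\xi^3/3$ and $\psi'=\xi^2/(2\cosh\psi-2)\sim3/\xi$. The bounds follow from these asymptotics, the Taylor series at $0$, and compactness. ∎

Put $\delta=T^{-1/3}$, and let $\Sigma=\{1+re^{\pm i\pi/4}:r\ge0\}$, oriented upwards. For small $\delta>0$ we deform $\mathcal C$ into $\psi(\delta\Sigma)$, whose ends approach $\mathrm{Im}\,\zeta=\pm3\pi/4$. The deformation stays in the right half-plane, so it meets no poles. By (9), the integrand decays doubly exponentially for $2\pi/3\le|\mathrm{Im}\,\zeta|\le\pi$ when $T$ is large, which justifies it.

For $\zeta=\psi(\delta u)$ we have $\Theta=u^3/3-s\psi(\delta u)/\delta$. We absorb the Jacobians into the kernels by setting

$$
a_\delta(u,v)=\delta\psi'(\delta u)\,a(\psi(\delta u),\psi(\delta v))=\frac{\hat a(\delta u,\delta v)}{u+v},
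$$

and similarly for $b_\delta$ and $\hat b$. Since $\psi$ is odd and $A_f(z,1/z)=1$, the functions $\hat a,\hat b$ are holomorphic near the origin and

$$
\hat a(\xi,-\xi)=\hat b(\xi,-\xi)=1.\tag{17}
$$

The $k$-th integrand of (15) or (16) now has $\beta k$ variables on $\Sigma$. It is the product of a factor $e^{u^3/3}$ for each variable $u$ and the function

$$
I_k(\delta)=\prod_u e^{-s\psi(\delta u)/\delta}\times
\begin{cases}\det[a_\delta(u_i,v_j)]\,\det[b_\delta(v_i,u_j)],&\beta=2,\\[2pt] \det[b_\delta(u_i,u_j)],&\beta=1.\end{cases}
$$

Here $\prod_u$ runs over all $\beta k$ variables. Call the resulting series $q(\delta,s)$. For small $\delta>0$ it equals $Q(T,2T+sT^{1/3})$.

**Lemma 3.** *There is a $\delta_0>0$ such that $q(\cdot,s)$ is holomorphic for $0<|\delta|<2\delta_0$, $|\arg\delta|<2\pi/9$. For $0<|\delta|\le\delta_0$, $|\arg\delta|\le\pi/5$ and all $N\ge0$,*

$$
\Big|q(\delta,s)-\sum_{j<N}q_j(s)\delta^j\Big|\le C^{N+1}\Gamma(1+N/3)|\delta|^N.\tag{18}
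$$

*The coefficient $q_j$ is obtained by replacing each $I_k$ by its $j$-th Taylor coefficient at $0$. The constants depend only on $c$ and on bounds for $|s|$, for the supports of the finite profiles involved, and for the absolute values of their maxima.*

*Proof.* Fix the integration variables, and let $\Lambda\ge1$ be their largest modulus. Consider

$$
\mathcal D=\{|\delta|<2\delta_0/\Lambda\}\ \cup\ \{0<|\delta|<2\delta_0,\ |\arg\delta|<2\pi/9\}.
$$

For small $\delta_0$, the function $\delta\big/\big(2\sinh\tfrac12(\psi(\delta u)+\psi(\delta v))\big)$ is holomorphic on $\mathcal D$ and bounded by an absolute constant. Indeed, in the disc it equals $(1+O(\delta_0^2))/(u+v)$, and $|u+v|\ge2$. In the sector we have $|\arg\delta u|<17\pi/36$. There Lemma 2 and the inequality $|2\sinh(x/2)|\ge\mathrm{Re}\,x$ bound the denominator below by $|\delta|/C$.

By (9), Lemma 2 and Hadamard's inequality, it follows that on $\mathcal D$

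$$
|I_k(\delta)|\le C^kk^{\beta k/2}\prod_u\exp\big(C|u|+C\delta_0^3|u|^3\big),
$$

with $C$ independent of small $\delta_0$. On $\Sigma$ we have $\mathrm{Re}\,u^3/3\le C-|u|^3/5$. Choose $\delta_0$ with $C\delta_0^3\le1/20$. The series is then dominated by $\sum_k C^kk^{\beta k/2}/k!^\beta<\infty$, which proves holomorphy.

Every point of the closed sector $|\delta|\le\delta_0$, $|\arg\delta|\le\pi/5$, including $0$, is the centre of a disc of radius $\delta_0\sin(\pi/45)/\Lambda$ contained in $\mathcal D$. By Cauchy's estimate, the Taylor remainder of order $N$ of $I_k$ is at most $(C\Lambda|\delta|)^N\sup_{\mathcal D}|I_k|$. Moreover,

$$
\Lambda^Ne^{-\Lambda^3/20}\le20^{N/3}\,\Gamma(1+N/3).
$$

After using this inequality, each variable still carries the integrable factor $\exp(C|u|-|u|^3/10)$. Integrating and summing over $k$ gives (18). ∎

## 5. Universality

We now show that $q_j=D_jF_\beta$, whatever the profiles are. Introduce the power sums

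$$
p_l=\sum_{i=1}^k\big(u_i^l-(-v_i)^l\big),\qquad p_0=0.
$$

For $\beta=1$ we set $v_i=u_i$, so that only odd power sums survive. Give $p_l$ the *weight* $l$ and the *size* $(l+3)/4$, and extend both additively to monomials.

**Lemma 4.** *We have $I_k(\delta)=I_k(0)\sum_{j\ge0}\delta^jR_j(s,p_1,p_2,\dots)$, with polynomials $R_j$ independent of $k$. Here $R_0=1$. For $j\ge1$, every monomial of $R_j$ contains a power sum and has size at most $j$.*

*Proof.* Consider

$$
\rho_k(u,v)=\det\Big[\frac{\hat a(u_i,v_j)}{u_i+v_j}\Big]\Big/\det\Big[\frac1{u_i+v_j}\Big].
$$

The numerator, multiplied by $\prod_{i,j}(u_i+v_j)$, is holomorphic near $0$ and antisymmetric in each group of variables. It is therefore divisible by both Vandermonde products. By Cauchy's determinant formula, $\rho_k$ is holomorphic near $0$ and symmetric in each group. Comparing residues and using (17) gives

$$
\rho_k\big|_{v_k=-u_k}=\rho_{k-1},\qquad\rho_0=1.\tag{19}
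$$

We use Stembridge's theorem [19]. In characteristic zero, a polynomial that is separately symmetric in $u$ and $v$, and becomes independent of $u_k$ when $v_k=-u_k$, is a polynomial in the $p_l$. So the homogeneous part of $\rho_k$ of degree $d$ is a polynomial of weight $d$ in the $p_l$.

For $k\ge d$ this polynomial is unique, because $p_1,\dots,p_d$ are algebraically independent. By (19), the same polynomial then serves for every $k$. The argument applies equally to $\hat b$. For $\beta=1$ we afterwards specialize to $v=u$.

Finally, write $\psi(\xi)=\sum_l\psi_l\xi^l$. The exponential factor of $I_k(\delta)/I_k(0)$ is

$$
\exp\Big(-\frac{\beta s}2\sum_{l\ge1}\psi_{2l+1}\,\delta^{2l}\,p_{2l+1}\Big).
$$

Size never exceeds weight, and $p_{2l+1}$ has size at most $2l$ for $l\ge1$. This gives the bound on the size. ∎

For a polynomial $R$ in the power sums, let $\langle R\rangle$ denote the series $q$ at $\delta=0$ with $R$ inserted in every integrand. Then $q_j=\langle R_j\rangle$. The estimates of Lemma 3 allow termwise differentiation in $s$.

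Recall that $\mathrm{Ai}(x)=\int_\Sigma e^{u^3/3-xu}\,du/2\pi i$ and $(u+v)^{-1}=\int_0^\infty e^{-x(u+v)}dx$. These formulas identify $\langle1\rangle$ with the Fredholm series of $\det(1-\mathsf A_s^\beta)$, where $\mathsf A_s$ has kernel $\mathrm{Ai}(s+x+y)$ on $L^2(0,\infty)$. This determinant is $F_\beta(s)$, by [4] for $\beta=2$ and by [20] for $\beta=1$. The integrands depend on $s$ only through $e^{-\beta sp_1/2}$, so

$$
\langle p_1^d\rangle=\big(-\tfrac2\beta\,\partial_s\big)^dF_\beta(s).\tag{20}
$$

The higher power sums are removed by integration by parts. The resulting relations are Virasoro constraints, a standard tool for matrix integrals, applied to gap probabilities in [21].

**Lemma 5.** *Let $l\ge-1$ if $\beta=2$. If $\beta=1$, let $l\ge0$ be even and let $R$ contain only odd power sums. Then*

$$
\langle p_{l+3}R\rangle=\Big\langle\Big(sp_{l+1}-\sum_{i=1}^{l-1}p_ip_{l-i}\Big)R-\frac2\beta\sum_{i\ge1}i\,p_{i+l}\frac{\partial R}{\partial p_i}\Big\rangle.\tag{21}
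$$

*Proof.* For $\beta=2$, let $z_\alpha$ run over the $u_i$, with charge $e_\alpha=1$, and over the $-v_i$, with charge $e_\alpha=-1$. Then $p_l=\sum_\alpha e_\alpha z_\alpha^l$. By Cauchy's formula the integrand at $\delta=0$ is

$$
\mathcal W=e^{p_3/3-sp_1}\prod_{\alpha<\alpha'}(z_\alpha-z_{\alpha'})^{2e_\alpha e_{\alpha'}}.
$$

The integral of $\sum_\alpha\partial_{z_\alpha}(z_\alpha^{l+1}\mathcal WR)$ vanishes. Differentiating the exponential gives the factor $p_{l+3}-sp_{l+1}$. Differentiating $R$ gives $\sum_i ip_{i+l}\,\partial R/\partial p_i$. The remaining derivatives give the factor

$$
(l+1)\sum_\alpha z_\alpha^l+\sum_{\alpha\ne\alpha'}e_\alpha e_{\alpha'}\frac{z_\alpha^{l+1}-z_{\alpha'}^{l+1}}{z_\alpha-z_{\alpha'}}=\sum_{i=0}^lp_ip_{l-i}.
$$

This proves (21) for $\beta=2$.

For $\beta=1$ the integrand is

$$
\mathcal W=e^{(p_3/3-sp_1)/2}\,\frac{\prod_{i<j}(u_i-u_j)^2}{\prod_{i,j}(u_i+u_j)},
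$$

and we integrate $\sum_i\partial_{u_i}(u_i^{l+1}\mathcal WR)$. The exponential gives $\frac12(p_{l+3}-sp_{l+1})$, and $R$ gives the same expression as before. For even $l$ the remaining factor is

$$
(l+1)\sum_iu_i^l+\sum_{i\ne j}\frac{u_i^{l+1}-u_j^{l+1}}{u_i-u_j}-\sum_{i,j}\frac{u_i^{l+1}+u_j^{l+1}}{u_i+u_j}=\frac12\sum_{i=0}^lp_ip_{l-i}.
$$

Multiplying by 2 gives (21). ∎

Relation (21) replaces any monomial containing a power sum other than $p_1$ by monomials of strictly smaller weight. It does not increase the size, and every resulting monomial still contains a power sum. After finitely many steps, $R_j$ with $j\ge1$ is therefore replaced by a combination of $p_1,\dots,p_1^j$ with coefficients polynomial in $s$. By (20), $q_j=D_jF_\beta$ with $D_j$ of the form (2). Together with Lemma 3, this proves part (a) of Theorems 1 and 2.

The first two operators are easily found. Put

$$
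\mu(p)=A_{h_0}(\kappa e^{p/2},\kappa^{-1}e^{p/2})\,A_g(\kappa^{-1}e^{p/2},\kappa e^{p/2}),
$$

omitting the first factor in the flat case. Up to weight two, the product of the determinant ratios is a combination of $1,p_1,p_1^2,p_2$, and $\langle p_2\rangle=0$. The other three coefficients can be read off at $k=1$, $u=v=p/2$, where the product equals $\mu(p)(1-\beta p^2/20)+O(p^3)$. The exponential factor contributes $\beta sp_3/120$, and $\langle p_3\rangle=s\langle p_1\rangle$. Hence

$$
D_1=-\frac2\beta\,\mu'(0)\,\partial_s,\qquad D_2=-\frac{s^2}{60}\,\partial_s+\Big(\frac{2\mu''(0)}{\beta^2}-\frac1{5\beta}\Big)\partial_s^2.\tag{22}
$$

In the two settings of [1] there is one observation point, with $x_1=r_1=0$, and the symbols are identically 1. Then (22) reduces to the corrections of Baik and Jenkins [10]. In these cases $I_k$ is even in $\delta$, the odd $D_j$ vanish, and the even ones have rational coefficients. This is the form conjectured in [12, 13] for the Poissonized laws.

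## 6. Resummation

Part (b) follows by the argument behind Watson's theorem on Borel summability, see [22]. We give the details because we need the full range $T>T_0$.

Fix a real $s$. Define $\Phi(\tau)=Q(\tau,2\tau+s\tau^{1/3})$ for $\mathrm{Re}\,\tau>T_0$, and $\Phi(\tau)=q(\tau^{-1/3},s)$ in the open sector of Lemma 3. The two domains have connected intersection, and the definitions agree for large real $\tau$. So $\Phi$ is holomorphic on their union. By (18) it is bounded for $|\tau|\ge\delta_0^{-3}$, $|\arg\tau|\le3\pi/5$.

For $\varrho\ge\delta_0^{-3}$, let $\mathcal H_\varrho$ consist of the two rays $\arg\tau=\pm3\pi/5$, $|\tau|\ge\varrho$, and the circular arc through $\varrho$ that joins them. Orient it upwards and set

$$
B(\sigma)=\frac1{2\pi i}\int_{\mathcal H_\varrho}e^{\sigma\tau}\Phi(\tau)\frac{d\tau}\tau .
$$

This function is independent of $\varrho$ and holomorphic for $|\arg\sigma|<\pi/10$.

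By Hankel's formula, the same integral maps $\tau^{-j/3}$ to $\sigma^{j/3}/\Gamma(1+j/3)$. For $\sigma>0$ and large $N$, insert (18) and choose $\varrho=N/\sigma$. The difference between $B(\sigma)$ and the first $N$ terms of (4) is then at most

$$
C^{N+1}\,\Gamma(1+N/3)\,(\sigma/N)^{N/3}e^N.
$$

For small $\sigma$ this tends to zero as $N\to\infty$. Thus (4) converges for small $\sigma$, and $B$ is its analytic continuation.

Now let $T>T_0$. Choose $T'\in(T_0,T)$ and $\varrho>T$. Replace the part of $\mathcal H_\varrho$ to the right of $\mathrm{Re}\,\tau=T'$ by a vertical segment, and call the new contour $\mathcal H'$. This does not change $B$. Since

$$
\int_{\mathcal H'}\frac{|\Phi(\tau)|}{|\tau|\,(T-\mathrm{Re}\,\tau)}\,|d\tau|<\infty,
$$

the Laplace integral converges absolutely, and Fubini's theorem gives

$$
T\int_0^\infty e^{-T\sigma}B(\sigma)\,d\sigma=\frac1{2\pi i}\int_{\mathcal H'}\frac{T\,\Phi(\tau)}{\tau(T-\tau)}\,d\tau=\Phi(T).
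$$

In the last step the contour is closed to the right, where the integrand is $O(|\tau|^{-2})$. For $s=(\nu-2T)/T^{1/3}$ we have $\Phi(T)=Q(T,\nu)=P(n,t)$. This completes the proof of Theorems 1 and 2. ∎

## 7. Several times

Since the expansion is linear in $F_\beta$, it can be averaged over the profile $g$. This gives access to joint distributions at different times.

**Theorem 3.** *In either geometry, fix finitely many $x_i\in\mathbb R$, $t_i\ge0$ and $r_i\in\mathbb Z$. There are operators $\tilde D_j$ of the form (2) such that, for each fixed $N$ and uniformly for bounded $s$,*

$$
\mathrm{Prob}\{h(ct+x_i,t+t_i)\le n+r_i\ \text{for all } i\}=\sum_{j<N}T^{-j/3}\tilde D_jF_\beta(s)+O(T^{-N/3})
$$

*as $t\to\infty$.*

*Proof.* Let $I=\bigcup_i[x_i-t_i,x_i+t_i]$, and let $Z\subset I$ be a finite set containing the $x_i$. Define a random profile supported on $Z$ by

$$
g_Z(x)=\max_{i:\,|x-x_i|\le t_i}\big(L(ct+x,t;ct+x_i,t+t_i)-r_i\big).
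$$

It is independent of $h(\cdot,t)$, and its law does not depend on $t$. Its maximum $g_*$ satisfies $|g_*|\le\max_i|r_i|+\mathcal N$. Here $\mathcal N$ is the Poisson number of events after time $t$ in the backward cones of the observation points. In particular, all moments of $g_*$ are bounded uniformly in $Z$.

Consider

$$
P_Z=\mathrm{Prob}\{h(ct+x,t)+g_Z(x)\le n\ \text{for all }x\in Z\}.
$$

Condition on $g_Z$. On the event $\delta|g_*|\le1$, apply part (a) to the profile $g_Z-g_*$, with $n$ replaced by $n-g_*$. This replaces $s$ by $s-2\delta g_*/\beta$.

The profile $g_Z-g_*$ has maximum 0 and support in $I$. By Lemma 3, the error bounds are therefore uniform in $Z$ and $g_Z$. The polynomials $d_{jk}$ have bounded degrees. Their coefficients are fixed polynomials in finitely many Taylor coefficients of the symbols, so by (9) they too are uniformly bounded.

Now expand in the shift $2\delta g_*/\beta$ by Taylor's formula and average over $g_Z$. Each additional derivative comes with a factor $\delta$, so the form (2) is preserved. By the moment bounds, the event $\delta|g_*|>1$ contributes $O(\delta^N)$ for every $N$. Hence $P_Z$ has the asserted expansion, with degrees, coefficients and error constants bounded independently of $Z$.

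Finally let $Z$ increase to a countable dense subset of $I$. For large $t$, consider a maximizing path to an observation point with $t_i>0$. Almost surely it can be chosen so that its last vertex before time $t$ and its first vertex after time $t$ are strictly timelike separated. Its crossing point at time $t$ can then be moved within an open interval without changing its weight. Thus $P_Z$ decreases to the probability in the theorem. By a diagonal argument, the coefficients of all the operators converge along a subsequence, and the uniform error bounds pass to the limit. ∎

## 8. Conclusions

For the PNG model the TW distributions carry more information than the limit theorem suggests. Combined with the random walk expectations (7), the GUE distribution determines the equal-time joint height distribution for every finite initial droplet, throughout the region (5). The GOE distribution does the same for the flat substrate when $x_m-x_1<2t$.

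The truncation bound (3) is for fixed profiles and fixed distances. The identity (6) has no such restriction. It applies, in particular, to droplets and separations of order $t^{2/3}$, where the limit laws are in general no longer of TW type.

We have not treated times before the light cone condition is met, nor stationary initial data. Whether the series of Theorem 3 can also be resummed remains open.
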